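\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\Ap}{\mathcal{A}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{Heavy-Tailed Bilateral Trade with Arbitrary Contexts:\\ Sharp Minimax Regret and the Smoothness of the Noise Law}
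\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker posts prices to pairs of traders whose valuations scatter around an unknown function of a public context. The noise has bounded density and only a finite $p$-th moment, $p\in(1,2)$. For i.i.d.\ contexts and full feedback, Zhao (2026) found the minimax dependence on the horizon $T$ up to logarithmic factors. We determine the minimax regret up to \emph{constant} factors, allow \emph{adversarial} contexts, and show that the cost of heavy tails depends on how the noise law varies with the context.
Let $q=p/(p-1)$. If the market value is $\beta$-H\"older and the noise law is $\gamma$-H\"older in a $d$-dimensional context, for any $\beta>0$ and $\gamma\in[0,\infty]$, the minimax regret is
\[
\Theta\Bigl(T^{\,1-\frac{2}{2+d/\beta}}+T^{\,1-\frac{2}{q+d/\max(\beta,\gamma)}}\Bigr).
\]
The earlier exponent is the case $\gamma\le\beta\le1$. For $\gamma>\beta$ the regret is polynomially smaller, and it reaches the Gaussian rate exactly when $d/\beta-d/\gamma\ge q-2$.
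For linear market values and $T$ polynomially large in $d$, the minimax regret is $\Theta((d\log T)^{2/q}T^{1-2/q})$ with adversarial contexts, $\Theta(d^{2/q}T^{1-2/q})$ with i.i.d.\ rounds, and $\Theta(d\log T+T^{1-2/q})$ with context-independent noise. In each of the two models, one algorithm that knows only $d$ and $T$ attains all the rates, with no logarithmic loss.
\end{abstract}

\section{Introduction}\label{sec:intro}

In bilateral trade an intermediary names a price, and an asset changes hands if that price falls between the private valuations of two traders. In the one-shot problem some efficiency must be lost~\cite{ms}. In the repeated problem the intermediary can learn, and performance is measured by regret in the gain from trade~\cite{cb,bolic}. Bachoc, Cesari, and Colomboni~\cite{bachocP,bachocN} added side information: both valuations are centered at a market value $m(x_t)$ determined by an observed context $x_t$.

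Zhao~\cite{zhao} extended this model to unbounded valuations with a finite moment of order $p\in(1,2)$. Write $q=p/(p-1)$. For i.i.d.\ contexts with second-moment matrix at least $\lambda I$, that paper proves regret $\Otil(d\lambda^{-2}T^{1-2/q})$ when $m$ is linear. For i.i.d.\ contexts with density bounded below, it proves $\Otil(T^{1-2/(q+d/\beta)})$ when $m$ is $\beta$-H\"older with $\beta\le1$. Both exponents of $T$ are shown to be optimal, and attainable without knowing the class parameters. The paper leaves open the logarithmic factors, the dependence on $d$, and smoothness above one. It also observes that its hard instances change the noise law with the context, and asks whether a fixed noise law is easier.

\emph{Which part of the market value must be learned at the heavy-tailed rate?}
We show that it can be a much simpler function than $m$. Let $\xi$ be a trader's noise and let $S$ be a large constant. Then
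\begin{equation}\label{eq:split}
m(x)=u(x)-b(x),\qquad b(x):=S\arg\E\bigl[e^{\ii\xi/S}\mid x\bigr],\quad u:=m+b .
\end{equation}
The function $u$ solves an estimating equation with a bounded score, so it can be learned as if the noise were Gaussian. The tails matter only for the offset $b$. This offset depends on the noise law alone, and it inherits the smoothness of that law however rough $m$ is. The decomposition leads to a sum of two rates, and we prove that both are necessary.

The paper makes four contributions.
\textbf{(C1)} For H\"older market values we find the regret for every smoothness $\beta>0$ of $m$ and every smoothness $\gamma\in[0,\infty]$ of the noise law, with adversarial contexts and no logarithmic factor (Theorem~\ref{thm:np}).
\textbf{(C2)} For linear market values we remove the eigenvalue condition and identify three different rates in $(d,T)$ (Theorem~\ref{thm:par}).
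\textbf{(C3)} We prove lower bounds that match up to constants (Propositions~\ref{prop:lowNP} and~\ref{prop:lowP}). In particular, adversarial contexts cost a factor $(\log T)^{2/q}$ in the linear model and only a constant factor in the H\"older model.
\textbf{(C4)} We show that adapting to the tail, the scale, both smoothness levels, and the type of context sequence costs only a constant factor (Theorem~\ref{thm:adapt}).
These results answer Questions Q1, Q4 and Q5 of~\cite{zhao} and cover the higher-order smoothness deferred there.

\subsection{Related work}

\textbf{Bilateral trade.}
The identity that turns regret into squared pricing error comes from the brokerage literature~\cite{bolic,bachocP}, and was extended to real-valued valuations in~\cite{zhao}. The contextual results of~\cite{bachocP,bachocN} concern bounded valuations. The closest work to ours is~\cite{zhao}, whose model we keep apart from dropping its conditions on the contexts.

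\textbf{Linear regression without a variance.}
Sun, Zhou, and Fan~\cite{szf} analyze Huber regression under a $p$-th moment. Tajdini, Lee, Scarlett, and Jamieson~\cite{tlsj} obtain the optimal offline error $((d+\log(1/\delta))/n)^{1/q}$ from $n$ i.i.d.\ samples, under a fourth-moment condition on the design. Without that condition their bound has $d\log(n/d)$ in place of $d$. They adapt to $p$ by pruning at a quantile estimated from an independent block; thresholds based on order statistics are also used for trimmed means~\cite{lmtrim}. The power of $d$ in our i.i.d.\ bound is therefore known from offline regression. Theorem~\ref{thm:par}(ii) obtains it for every bounded design without the logarithm, in expectation. Under adversarial contexts the past need not resemble the future, so there is no fixed quantile to estimate. We analyze our threshold by a pathwise counting argument instead.

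\textbf{Online learning with heavy tails.}
Truncation and Huber losses are standard for heavy-tailed bandits~\cite{bcl,shao,wzzz}. For prediction with expert advice, tail-adaptive algorithms appear in~\cite{mev,si}. Their worst-case guarantees for general losses grow at least like $T^{1/p}$. We need to combine forecasters at the smaller cost $T^{1-2/q}$. We do so with a sequential form of the median-of-means comparisons in~\cite{lmtour,zhao}, in which blocks are defined by accumulated disagreement rather than by sample size.

\textbf{Robust location, and the tools we borrow.}
A robust location function can be estimated at the Gaussian rate under very weak tail conditions; see~\cite{bcz} for the median. Fitting a robust regression and then correcting the intercept is the two-step method of Wang, Zheng, Zhou, and Zhou~\cite{wzz}. Decomposition~\eqref{eq:split} extends that idea to an offset that is itself an unknown function. The sine score goes back to Andrews~\cite{andrews}. Our base learner is the Vovk--Azoury--Warmuth forecaster~\cite{vovk,aw}, and we average leverage scores by exchangeability as in~\cite{fw}. Multiscale expansions are a standard tool in online nonparametric regression~\cite{gg,lgw}. The lower bounds use Assouad's method~\cite{tsy} with means hidden in rare large observations, as in~\cite{bcl,zhao}. To our knowledge, the rate in $(\beta,\gamma,p)$, the sharp fractional logarithm, and constant-factor adaptation to these rates are new.

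\section{Setup and the Remaining Gap}\label{sec:setup}

In round $t=1,\dots,T$ the broker sees a context $x_t\in\R^d$, posts a price $P_t$, and then observes both valuations $V_t=m(x_t)+\xi_t$ and $W_t=m(x_t)+\zeta_t$. With $g(\pi,v,w)=|v-w|\,\ind\{v\wedge w\le\pi\le v\vee w\}$ and $m_t=m(x_t)$, the regret is
\[
R_T=\sum_{t=1}^T\E\bigl[g(m_t,V_t,W_t)-g(P_t,V_t,W_t)\bigr].
\]
Let $\mathcal F_t$ be generated by the first $t-1$ rounds, $x_t$, and the broker's random seed. Write $\E_t$ and $\Pr_t$ for conditioning on $\mathcal F_t$. A sequence is \emph{predictable} if its $t$-th term is $\mathcal F_t$-measurable; prices must be predictable. Unless stated otherwise, contexts and noise laws may be chosen by an adaptive adversary.

For $s>0$ and $r=\lceil s\rceil-1$, the H\"older norm of a real or complex function on $[0,1]^d$ is
\[
\|f\|_{C^s}=\max_{|\mathbf n|\le r}\|\partial^{\mathbf n}f\|_\infty+\max_{|\mathbf n|=r}\,\sup_{x\ne x'}\frac{|\partial^{\mathbf n}f(x)-\partial^{\mathbf n}f(x')|}{\|x-x'\|^{s-r}} .
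\]

\begin{assumption}[Noise]\label{ass:noise}
Given $\mathcal F_t$, the variables $\xi_t,\zeta_t$ are independent and centered, and have densities $f_{\xi,t},f_{\zeta,t}\le L$, where $L\ge1$. Moreover $\E_t|\xi_t|^p\le\sigma^p$ and $\E_t|\zeta_t|^p\le\sigma^p$ for some $p\in(1,2)$.
\end{assumption}

\begin{assumption}[Market value]\label{ass:m}
Let $B\ge1$. In the \emph{parametric} model, $m(x)=x^\top\phi$ with $\|\phi\|\le B$ and $\|x_t\|\le1$. In the \emph{nonparametric} model, $x_t\in[0,1]^d$ and $\|m\|_{C^\beta}\le B$ for some $\beta>0$.
\end{assumption}

\begin{assumption}[Noise law of smoothness $\gamma$]\label{ass:gamma}
For $\gamma=0$ nothing is required. For $\gamma>0$, the law of $\xi_t$ given $\mathcal F_t$ is $Q_{x_t}$, where $(Q_x)_x$ is a fixed family of laws with $p$-th absolute moments at most $\sigma^p$. If $\gamma<\infty$, the functions $\chi_\omega(x)=\int e^{\ii\omega y}\,Q_x(dy)$ satisfy
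\[
\|\chi_\omega-\chi_\omega(0)\|_{C^\gamma}\le H\qquad\text{for all }|\omega|\le1,
\]
for a constant $H>0$. If $\gamma=\infty$, then $Q_x$ does not depend on $x$, and the noise is called \emph{context-independent}.
\end{assumption}

Assumptions~\ref{ass:noise} and~\ref{ass:m} are in force throughout. In both models $|m_t|\le B$. The smoothness condition of Assumption~\ref{ass:gamma} holds, for example, if $Q_x$ mixes finitely many fixed laws with $C^\gamma$ weights. For $\gamma\le1$ it follows from H\"older continuity of $x\mapsto Q_x$ in total variation or in Wasserstein distance. Our algorithms read only $V_t$, so no such condition is needed for $\zeta_t$. In the lower bounds the two noises have the same law.

\step{The gap.}
The setting of~\cite{zhao} is the special case in which the triples $(x_t,\xi_t,\zeta_t)$ are i.i.d., the context law is nondegenerate, and $\beta\le1$. Its bounds do not improve with $\gamma$. Also, $\|x_t\|\le1$ forces $\lambda\le1/d$, so its parametric upper bound is at least of order $d^3T^{1-2/q}$, while its lower bound does not grow with $d$.

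\step{Notation.}
Put $\alpha=2/q\in(0,1)$, so that $1-\alpha=(2-p)/p$. Let $[y]_c$ be the projection of $y$ onto $[-c,c]$. For a random sequence $a$, let $\nT{a}=(\E\sum_{t\le T}a_t^2)^{1/2}$. A function $f$ of the context is identified with the sequence $(f(x_t))_t$. Constants $C_p,c_p$ depend only on $p$.

We use two standard consequences of the mean value theorem and the chain rule.
\begin{enumerate}[label=(H\arabic*)]
\item If $s'\le s$, then $\|f\|_{C^{s'}}\le C\|f\|_{C^s}$, with $C$ depending on $s,d$.
\item Let $\|f\|_{C^s}\le R$. Let $G$ have derivatives of orders $1,\dots,\lceil s\rceil$ bounded by $R$ on a convex set containing $0$ and the range of $f$. Then $\|G\circ f-G(0)\|_{C^s}\le C\|f\|_{C^s}$, with $C$ depending on $s,d,R$.
\end{enumerate}

\section{Main Results}\label{sec:results}

The following lemma is known~\cite{bachocP,zhao}. Appendix~\ref{app:basic} includes a short proof.

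\begin{lemma}[Self-bounding property]\label{lem:self}
For a predictable price $P_t=m_t+\delta$,
\begin{equation}\label{eq:self}
\E_t\bigl[g(m_t,V_t,W_t)-g(P_t,V_t,W_t)\bigr]=\int_0^\delta y\,\bigl(f_{\xi,t}(y)+f_{\zeta,t}(y)\bigr)\,dy .
\end{equation}
This quantity lies in $[0,\min(L\delta^2,2\sigma)]$. Hence $R_T\le L\nT{P-m}^2$ and $R_T\le2\sigma T$.
\end{lemma}

\begin{theorem}[Parametric]\label{thm:par}
In the parametric model let $T\ge d$ and $\kappa=\lceil d\log_2(1+T/d)\rceil$. The algorithms of Section~\ref{sec:par} achieve the following.
\begin{enumerate}[label=(\roman*)]
\item With arbitrary contexts and noise laws, $R_T\le C_pL\,(\sigma^2\kappa^\alpha T^{1-\alpha}+B^2\kappa)$.
\item With i.i.d.\ triples $(x_t,\xi_t,\zeta_t)$, $R_T\le C_pL\,(\sigma^2d^\alpha T^{1-\alpha}+B^2\kappa)$.
\item With arbitrary contexts and context-independent noise, $R_T\le C_pL\,(\sigma^2T^{1-\alpha}+(B+\sigma)^2\kappa)$.
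\end{enumerate}
\end{theorem}

Since $d\le\kappa\le C_pd^\alpha T^{1-\alpha}$, the term $B^2\kappa$ does not affect the order in $(d,T)$ of (i) or (ii).

\begin{theorem}[Nonparametric]\label{thm:np}
In the nonparametric model let Assumption~\ref{ass:gamma} hold with $\gamma\in[0,\infty]$, and put $s=\max(\beta,\gamma)$. With arbitrary contexts, the algorithm of Section~\ref{sec:np} achieves $R_T\le C\,\Psi_T$, where
\[
\Psi_T:=T^{\,1-\frac{2}{2+d/\beta}}+T^{\,1-\frac{2}{q+d/s}} .
\]
Here $d/\infty=0$, and $C$ depends only on $(p,\sigma,L,B,H,\beta,\gamma,d)$.
\end{theorem}

\begin{remark}[Rate comparison]\label{rem:table}
The table shows the dependence on $(d,T)$ in the linear rows and on $T$ in the H\"older rows. All bounds in the middle column require nondegenerate i.i.d.\ contexts.
{\small
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Upper bound in~\cite{zhao} & This paper\\
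\midrule
Linear, adversarial & none & $\Theta(\kappa^\alpha T^{1-\alpha})$\\
Linear, i.i.d. & $\Otil(d\lambda^{-2}T^{1-\alpha})$ & $\Theta(d^\alpha T^{1-\alpha})$\\
Linear, context-independent noise & $\Otil(d\lambda^{-2}T^{1-\alpha})$ & $\Theta(\kappa+T^{1-\alpha})$\\
H\"older, $\gamma\le\beta$ & $\Otil(T^{1-2/(q+d/\beta)})$, $\beta\le1$ & $\Theta(T^{1-2/(q+d/\beta)})$\\
H\"older, $\gamma>\beta$ & $\Otil(T^{1-2/(q+d/\beta)})$, $\beta\le1$ & $\Theta(T^{d/(2\beta+d)}+T^{1-2/(q+d/\gamma)})$\\
\bottomrule
\end{tabular}
\end{center}}
\noindent In the last row the first term, which is the rate under Gaussian noise, dominates exactly when $d/\beta-d/\gamma\ge q-2$. For instance, take $p=3/2$, $d=2$ and Lipschitz $m$. The bound of~\cite{zhao} is $\Otil(T^{3/5})$, whereas the minimax regret is $\Theta(T^{1/2})$ as soon as $\gamma\ge2$.
\end{remark}

The algorithms for Theorem~\ref{thm:par}(iii) and Theorem~\ref{thm:np} use class parameters, and the choice of algorithm depends on the setting. The next result removes both kinds of knowledge.

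\begin{theorem}[Parameter-free pricing]\label{thm:adapt}
Each model admits a deterministic algorithm whose only inputs are $d$ and $T$, with the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item In the parametric model it satisfies all three bounds of Theorem~\ref{thm:par} simultaneously. In (iii) the constant is multiplied by $(B+\sigma)^{C}$ for an absolute constant $C$. The number of arithmetic operations is polynomial in $d$ and $T$.
\item In the nonparametric model it satisfies the bound of Theorem~\ref{thm:np} simultaneously for all $(p,\sigma,L,B,H,\beta,\gamma)$. For fixed $d$, the number of arithmetic operations is polynomial in $T$.
\end{enumerate}
\end{theorem}

Combining this with Propositions~\ref{prop:lowNP} and~\ref{prop:lowP} gives the characterization.

\begin{corollary}[Minimax regret up to constants]
Suppose $L\sigma\ge\sqrt2$. The last column of Remark~\ref{rem:table} is the minimax regret, for all large $T$ in the H\"older rows and for $T$ in the ranges of Proposition~\ref{prop:lowP} in the linear rows. The algorithms of Theorem~\ref{thm:adapt} attain it.
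\end{corollary}

The condition $L\sigma\ge\sqrt2$ is implied by the nondegeneracy condition $(2L\sigma)^p\ge8$ of~\cite{zhao}.

\section{Proof of Theorem~\ref{thm:par}}\label{sec:par}

All our learners run one linear forecaster on transformed labels. Step~1 records the guarantee of that forecaster. Step~2 analyzes a transformation that targets the mean, and Step~3 one that targets the function $u$ in~\eqref{eq:split}. Step~4 composes the two, and Step~5 derives the three bounds. Steps~1--4 allow general features because later sections reuse them.

\step{Algorithm.}
Given bounded predictable features $z_t\in\R^n$, and labels $y_t$ revealed at the end of round $t$, the \emph{ridge forecaster}~\cite{vovk,aw} uses
\[
A_t=I+\sum_{i\le t}z_iz_i^\top,\qquad \hat y_t=z_t^\top A_t^{-1}\sum_{i<t}y_iz_i,\qquad h_t=z_t^\top A_t^{-1}z_t .
\]
We apply it in three ways.
\begin{itemize}
\item $\Win(z,k)$, run on observations $Y_t$, winsorizes them at rank $k$. Let $\tau_t$ be the $k$-th largest of $|Y_1|,\dots,|Y_{t-1}|$, with $\tau_t=0$ for $t\le k$. The label is $y_t=[Y_t]_{\tau_t}$ and the output is $\hat y_t$.
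\item $\Sine(z,S)$ outputs $U_t=[\hat y_t]_{S/4}$ and uses the label $y_t=U_t+S\sin\bigl((V_t-U_t)/S\bigr)$.
\item The \emph{correction} of a predictable sequence $U$ by $\Win(z,k)$ runs $\Win(z,k)$ on $Y_t=V_t-U_t$ and outputs $U_t+\hat y_t$. The \emph{constant correction} is the case $z_t\equiv1$, $k=1$.
\end{itemize}

\step{Step 1: The ridge forecaster.}
Call an integer $K\ge1$ a \emph{budget} for $z$ if $\log\det A_T\le K$ almost surely. By the AM--GM inequality,
\begin{equation}\label{eq:amgm}
\|z_t\|^2\le Z\ \text{ for all }t\quad\Longrightarrow\quad\log\det A_T\le n\log(1+TZ/n).
\end{equation}
The approximation cost of a predictable sequence $u$ is
\[
\Ap_z(u)=\inf_{\vartheta\in\R^n}\bigl(\nT{\vartheta^\top z-u}+\|\vartheta\|\bigr).
\]
The next lemma is the usual regret bound taken in expectation. It is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:ridge}
We have $\sum_th_t\le\log\det A_T$. If the labels are square integrable and $\bar y_t=\E_ty_t$, then for every square-integrable predictable $u$,
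\[
\nT{\hat y-u}\le\Ap_z(u)+2\nT{\bar y-u}+\Bigl(\E\sum_th_ty_t^2\Bigr)^{1/2}.
\]
\end{lemma}

\step{Step 2: Winsorizing at a running order statistic.}

\begin{lemma}\label{lem:win}
Let $Y_t=\mu_t+\xi_t$, where $\mu$ is predictable and $|\mu_t|\le M$. Let $K\ge k$ be a budget for $z$. Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $k=K$;
\item $z_t\in\R^k$ and the pairs $(z_t,\xi_t)$ are i.i.d.;
\item $k=1$ and $z_t\equiv1$.
\end{enumerate}
Then the output of $\Win(z,k)$ satisfies
\[
\nT{\hat y-\mu}^2\le C_p\bigl(\Ap_z(\mu)^2+M^2K+\sigma^2k^\alpha T^{1-\alpha}\bigr).
\]
\end{lemma}

\begin{proof}
We bound the last two terms of Lemma~\ref{lem:ridge} with $u=\mu$.

\emph{Bias.} For $v\ge0$ let $\pi_t(v)=\ind\{\tau_t\le v\}\Pr_t(|Y_t|>v)$. Since $\tau_t$ is predictable,
\[
|\bar y_t-\mu_t|\le\E_t(|Y_t|-\tau_t)_+=\int_0^\infty\pi_t(v)\,dv .
\]
Fix $v$. On every sample path at most $k$ rounds satisfy $\tau_t\le v<|Y_t|$, because after $k$ such rounds the threshold stays above $v$. Taking expectations gives $\E\sum_t\pi_t(v)\le k$.

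Since $\pi_t(v)\le1$, this yields $\nT{\pi(v)}\le\sqrt k$ for every $v$. For $v>2M$, Markov's inequality gives $\pi_t(v)\le(2\sigma/v)^p$, and therefore
\[
\nT{\pi(v)}\le\min\bigl\{\sqrt k\,(2\sigma/v)^{p/2},\ \sqrt T\,(2\sigma/v)^p\bigr\}.
\]
Apply Minkowski's integral inequality and split at $v_*=2\sigma(T/k)^{1/p}$:
\begin{align}
\nT{\bar y-\mu}
&\le2M\sqrt k+\sqrt k\int_0^{v_*}(2\sigma/v)^{p/2}\,dv+\sqrt T\int_{v_*}^\infty(2\sigma/v)^p\,dv\notag\\
&=2M\sqrt k+2\Bigl(\frac2{2-p}+\frac1{p-1}\Bigr)\bigl(\sigma^2k^\alpha T^{1-\alpha}\bigr)^{1/2}.\label{eq:bias}
\end{align}
Both integrals converge because $p/2<1<p$. This is why no logarithm appears.

\emph{Second moment.} Let $\Xi_t=\sum_{i\le t}|\xi_i|^p$ and $\rho_t=(\Xi_{t-1}/k)^{1/p}$. For $t>k$, the $k$-th largest of $|\xi_1|,\dots,|\xi_{t-1}|$ is at most $\rho_t$. Hence $\tau_t\le M+\rho_t$ for all $t$, and $|y_t|\le M+\min(|\xi_t|,\rho_t)$. It follows that
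\begin{equation}\label{eq:second}
\E_ty_t^2\le2M^2+2\sigma^p\rho_t^{2-p}=2M^2+2\sigma^pk^{\alpha-1}\,\Xi_{t-1}^{1-\alpha}.
\end{equation}
By Jensen's inequality $\E\,\Xi_t^{1-\alpha}\le t^{1-\alpha}\sigma^{2-p}$. In particular the labels are square integrable.

In case (a), $\sum_th_t\le k$ gives $\E\sum_th_t\Xi_t^{1-\alpha}\le kT^{1-\alpha}\sigma^{2-p}$. In case (b), $A_t$ and $\Xi_t$ are symmetric functions of the first $t$ pairs, so
\[
\E\bigl[h_t\Xi_t^{1-\alpha}\bigr]=\frac1t\,\E\Bigl[\Xi_t^{1-\alpha}\sum_{i\le t}z_i^\top A_t^{-1}z_i\Bigr]\le k\,t^{-\alpha}\sigma^{2-p},
\]
because the inner sum equals $\operatorname{tr}(I-A_t^{-1})\le k$. In case (c) the same bound holds since $h_t=1/(t+1)$. Thus in all cases $\E\sum_th_t\Xi_t^{1-\alpha}\le kT^{1-\alpha}\sigma^{2-p}/(1-\alpha)$. As $h_t$ is predictable and $\Xi_{t-1}\le\Xi_t$, \eqref{eq:second} gives
\[
\E\sum_th_ty_t^2\le2M^2K+\frac{2}{1-\alpha}\,\sigma^2k^\alpha T^{1-\alpha}.
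\]
Insert this and~\eqref{eq:bias} into Lemma~\ref{lem:ridge}.
\end{proof}

\step{Step 3: Learning the shifted market value.}
Let $S\ge8(B+\sigma)$ and define
\[
\varphi_t=\E_te^{\ii\xi_t/S},\qquad b_t=S\arg\varphi_t,\qquad u_t=m_t+b_t .
\]
Since $|e^{\ii y}-1|\le|y|$ and $\E_t|\xi_t|\le\sigma$,
\begin{equation}\label{eq:phi}
|\varphi_t-1|\le\sigma/S\le\tfrac18,\qquad|b_t|\le S\arcsin(\sigma/S)\le2\sigma,\qquad|u_t|\le S/4 .
\end{equation}

\begin{lemma}\label{lem:sine}
If $S\ge8(B+\sigma)$ and $K$ is a budget for $z$, the output of $\Sine(z,S)$ satisfies
\[
\nT{U-u}\le2\Ap_z(u)+2S\sqrt K .
\]
\end{lemma}

\begin{proof}
Let $\Delta_t=(u_t-U_t)/S$, so that $|\Delta_t|\le\frac12$. The conditional mean of the label is
\[
\bar y_t=U_t+S\operatorname{Im}\bigl(e^{\ii(m_t-U_t)/S}\varphi_t\bigr)=U_t+S|\varphi_t|\sin\Delta_t .
\]
Using $\frac78\le|\varphi_t|\le1$ and $|\sin\Delta-\Delta|\le|\Delta|^3/6$, we get
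\[
|\bar y_t-u_t|=S\bigl||\varphi_t|\sin\Delta_t-\Delta_t\bigr|\le\bigl(\tfrac18+\tfrac1{24}\bigr)S|\Delta_t|=\tfrac16|U_t-u_t| .
\]
Also $|U_t-u_t|\le|\hat y_t-u_t|$ because $|u_t|\le S/4$, and $|y_t|\le5S/4$. Lemma~\ref{lem:ridge} now gives
\[
\nT{\hat y-u}\le\Ap_z(u)+\tfrac13\nT{\hat y-u}+\tfrac54S\sqrt K .
\]
The left side is finite since features and labels are bounded. Rearranging proves the claim.
\end{proof}

\step{Step 4: Removing the offset.}
Let $U$ be predictable with $|U_t|\le S/4$, and let $P$ be its correction by $\Win(z',k)$. The observations $V_t-U_t$ have conditional means
\[
\mu_t=m_t-U_t=-b_t+(u_t-U_t),\qquad|\mu_t|\le S .
\]
Thus $\Ap_{z'}(\mu)\le\Ap_{z'}(b)+\nT{U-u}$, and $P_t-m_t=\hat y_t-\mu_t$. If $z'$, $k$ and a budget $K'$ meet the conditions of Lemma~\ref{lem:win}, then
\begin{equation}\label{eq:two}
\nT{P-m}^2\le C_p\bigl(\nT{U-u}^2+\Ap_{z'}(b)^2+S^2K'+\sigma^2k^\alpha T^{1-\alpha}\bigr).
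\end{equation}
For context-independent noise, $b_t$ equals a deterministic constant $b$ with $|b|\le2\sigma$. Case (c) then shows that the constant correction satisfies
\begin{equation}\label{eq:const}
\nT{P-m}^2\le C_p\bigl(\nT{U-u}^2+S^2\log(2T)+\sigma^2T^{1-\alpha}\bigr).
\end{equation}

\step{Step 5: The three bounds.}
Take $z_t=x_t$. By~\eqref{eq:amgm}, $\kappa$ is a budget. Also $\kappa\ge d$ and $\Ap_z(m)\le B$. For (i), post the output of $\Win(x,\kappa)$ run on $V_t$, and apply Lemma~\ref{lem:win}(a). For (ii), use $\Win(x,d)$ and Lemma~\ref{lem:win}(b).

For (iii), take any $S\in[8(B+\sigma),16(B+\sigma)]$ and $z_t=(x_t,1)$, and post the constant correction of $U=\Sine(z,S)$. Here $u_t=(\phi,b)^\top z_t$, so $\Ap_z(u)\le B+2\sigma\le S$. By~\eqref{eq:amgm} and the monotonicity of $n\log(1+2T/n)$ in $n$, the number $2\kappa$ is a budget. Lemma~\ref{lem:sine} gives $\nT{U-u}^2\le CS^2\kappa$. Now apply~\eqref{eq:const} and $\log(2T)\le C\kappa$.

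In each case Lemma~\ref{lem:self} converts the squared error into the stated regret. \qed

\section{Proof of Theorem~\ref{thm:np}}\label{sec:np}

Constants in this section may depend on all parameters listed in the theorem. Piecewise polynomials on a single partition would put a factor $\log T$ in the budget. We avoid it by using all coarser partitions as well.

\begin{lemma}[Multiscale features]\label{lem:feat}
For integers $r,J\ge0$ there is an explicit feature map $z^{r,J}$ on $[0,1]^d$, of dimension at most $2(r+1)^d2^{Jd}$, with the following properties for every context process.
\begin{enumerate}[label=(\alph*)]
\item It has an explicit budget $K_{r,J}\le C_{r,d}\,2^{Jd}$.
\item If $r=\lceil s\rceil-1$, then $\Ap_{z^{r,J}}(f)^2\le C_{s,d}\|f\|_{C^s}^2\,T4^{-Js}$ for every real $f$ with $\|f\|_{C^s}<\infty$.
\end{enumerate}
\end{lemma}

The construction and proof are in Appendix~\ref{app:feat}.

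\step{Algorithm.}
Fix $S\in[8(B+\sigma),16(B+\sigma)]$. Let $r_1=\lceil\beta\rceil-1$, and let $J_1$ be the largest integer with $2^{J_1}\le T^{1/(2\beta+d)}$. If $s<\infty$, let $r_2=\lceil s\rceil-1$, and let $J_2$ be the largest integer with $2^{J_2}\le T^{1/(qs+d)}$. Write $z=z^{r_1,J_1}$, $z'=z^{r_2,J_2}$ and $K'=K_{r_2,J_2}$.
\begin{itemize}
\item If $\gamma\le\beta$, post the output of $\Win(z',K')$ run on $V_t$.
\item If $\beta<\gamma<\infty$, post the correction of $\Sine(z,S)$ by $\Win(z',K')$.
\item If $\gamma=\infty$, post the constant correction of $\Sine(z,S)$.
\end{itemize}

\step{Step 1: The heavy-tailed balance.}
Let $s<\infty$ and $\|f\|_{C^s}\le C$. By Lemma~\ref{lem:feat} and $2^{J_2d}\le T$,
\begin{equation}\label{eq:bal}
\Ap_{z'}(f)^2+S^2K'+\sigma^2K'^{\alpha}T^{1-\alpha}\le CT\bigl(4^{-J_2s}+(2^{J_2d}/T)^{2/q}\bigr)\le C\,T^{\,1-\frac2{q+d/s}} .
\end{equation}
If $\gamma\le\beta$, then $s=\beta$. Lemma~\ref{lem:win}(a) and~\eqref{eq:bal} with $f=m$ give $\nT{P-m}^2\le C\Psi_T$. Assume from now on that $\gamma>\beta$.

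\step{Step 2: Smoothness of the offset.}
By Assumption~\ref{ass:gamma}, $b_t=b(x_t)$ for the fixed function $b=S\arg\chi_{1/S}$. If $\gamma=\infty$, this function is constant. Otherwise $\|\chi_{1/S}-1\|_{C^\gamma}\le H+1$. As in~\eqref{eq:phi}, $\chi_{1/S}-1$ takes values in the disc of radius $\frac18$, on which $y\mapsto\arg(1+y)$ is smooth. So (H2) gives $\|b\|_{C^\gamma}\le C$. In either case $u=m+b$ satisfies $\|u\|_{C^\beta}\le C$, by (H1).

\step{Step 3: The Gaussian balance.}
By Lemmas~\ref{lem:sine} and~\ref{lem:feat}, the output $U$ of $\Sine(z,S)$ satisfies
\begin{equation}\label{eq:gauss}
\nT{U-u}^2\le C\bigl(T4^{-J_1\beta}+2^{J_1d}\bigr)\le C\,T^{\,1-\frac2{2+d/\beta}} .
\end{equation}

\step{Step 4: Combining the stages.}
If $\gamma<\infty$, then $s=\gamma$. Insert~\eqref{eq:gauss}, and~\eqref{eq:bal} with $f=b$, into~\eqref{eq:two}. If $\gamma=\infty$, insert~\eqref{eq:gauss} into~\eqref{eq:const}. Both give $\nT{P-m}^2\le C\Psi_T$, and Lemma~\ref{lem:self} completes the proof. \qed

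\section{Lower Bounds}\label{sec:lower}

Throughout this section $L\sigma\ge\sqrt2$. Algorithms may be randomized and may know all class parameters.

\begin{proposition}[Nonparametric]\label{prop:lowNP}
Fix the parameters of Theorem~\ref{thm:np}. There is $c>0$ such that, for all large $T$, every algorithm has $R_T\ge c\,\Psi_T$ on some instance of the class. The instance can be taken to have i.i.d.\ rounds and uniform contexts.
\end{proposition}

\begin{proposition}[Parametric]\label{prop:lowP}
There is $T_0=T_0(p,L,\sigma)$ such that every algorithm satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item If $T\ge T_0d^{q+1}$, then $R_T\ge c_pL\sigma^2\kappa^\alpha T^{1-\alpha}$ on some instance with deterministic contexts.
\item If $T\ge T_0d^{q+1}$, then $R_T\ge c_pL\sigma^2d^\alpha T^{1-\alpha}$ on some i.i.d.\ instance with $\E[x_tx_t^\top]=I/d$.
\item If $T\ge T_0d^3$, then $R_T\ge c_p(L\sigma^2T^{1-\alpha}+\kappa/L)$ on some i.i.d.\ instance with context-independent noise.
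\end{enumerate}
\end{proposition}

The two proofs share a reduction and two families of noise laws.

\step{Step 1 (Assouad reduction, round by round).}

\begin{lemma}\label{lem:assouad}
Consider instances indexed by $\theta\in\{\pm1\}^{\mathcal I}$, with $\mathcal I$ finite. Suppose they share a context process in which $x_t$ is independent of the past. For each $t$ fix a set $\mathcal X_t$ of contexts, a map $j_t:\mathcal X_t\to\mathcal I$, and $\varepsilon_t>0$. Suppose that for all $\theta$ and $x\in\mathcal X_t$, with $\theta'$ obtained from $\theta$ by flipping coordinate $j_t(x)$:
\begin{enumerate}[label=(\arabic*)]
\item $|m_\theta(x)-m_{\theta'}(x)|\ge\varepsilon_t$;
\item both noise densities at $x$ are at least $L/4$ on $[-\varepsilon_t/2,\varepsilon_t/2]$;
\item the laws of $(x_i,V_i,W_i)_{i<t}$ under $\theta$ and $\theta'$ are within total variation $\frac12$.
\end{enumerate}
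Then every algorithm has $\max_\theta R_T\ge\frac L{64}\sum_t\varepsilon_t^2\Pr(x_t\in\mathcal X_t)$.
\end{lemma}

\begin{proof}
Condition on $x_t=x\in\mathcal X_t$. Any price is at distance at least $\varepsilon_t/2$ from $m_\theta(x)$ or from $m_{\theta'}(x)$. By~\eqref{eq:self}, its regrets under the two instances are nonnegative and sum to at least $\int_0^{\varepsilon_t/2}(Ly/2)\,dy=L\varepsilon_t^2/16$. By (3), the two laws of $P_t$ share mass at least $\frac12$. So the two expected regrets sum to at least $L\varepsilon_t^2/32$. Average over $\theta$, integrate over $x$, and sum over $t$.
\end{proof}

We say that round $t$ \emph{tests} coordinate $j_t(x_t)$.

\step{Step 2 (Two noise families).}
In both families the two valuations are conditionally i.i.d.

The \emph{Gaussian family} has context-independent noise with density $f_0(y)=Le^{-\pi L^2y^2}$. Its standard deviation is $1/(\sqrt{2\pi}L)\le\sigma/3$, so Assumption~\ref{ass:noise} holds. Condition (2) holds when $L\varepsilon_t\le1$. Shifting the market value by $\Delta$ gives Kullback--Leibler divergence $2\pi L^2\Delta^2$ for the pair of valuations. By Pinsker's inequality, total divergence at most $\frac12$ implies (3).

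The \emph{tail family} has a parameter $w\le\frac12$. Put $a=\frac\sigma3w^{-1/p}$ and $\varepsilon=\frac12wa=\frac\sigma6w^{1/q}$, and require $L\varepsilon\le\frac14$. For $|\mu|\le\varepsilon$ define the valuation law
\[
\nu_\mu=f_0*\Bigl[(1-w)\,\delta_0+\Bigl(\frac w2+\frac\mu{2a}\Bigr)\delta_a+\Bigl(\frac w2-\frac\mu{2a}\Bigr)\delta_{-a}\Bigr].
\]
It has mean $\mu$ and density at most $L$. By Minkowski's inequality its centered $L^p$ norm is at most $\frac\sigma3+aw^{1/p}+\varepsilon\le\sigma$. On $[-\varepsilon/2,\varepsilon/2]$ the centered density is at least $\frac12f_0(3\varepsilon/2)\ge L/4$, which is condition (2) with $\varepsilon_t=\varepsilon$. Comparing mixture weights gives
\begin{equation}\label{eq:tv}
\mathrm{TV}\bigl(\nu_\mu^{\otimes2},\nu_{\mu'}^{\otimes2}\bigr)\le\frac{|\mu-\mu'|}{a}=\frac w2\cdot\frac{|\mu-\mu'|}{\varepsilon}.
\end{equation}
These distances are subadditive over independent rounds. Finally, if $\widehat f_0$ is the characteristic function of $f_0$, then that of the centered law is
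\begin{equation}\label{eq:cf}
G_\omega(\mu)=\widehat f_0(\omega)\,e^{-\ii\omega\mu}\Bigl[1-w+w\cos(\omega a)+\ii\mu\,\frac{\sin(\omega a)}a\Bigr].
\end{equation}
For $|\omega|,|\mu|\le1$, each derivative of $G_\omega$ in $\mu$ is bounded by a constant depending only on its order.

\step{Step 3 (Proof of Proposition~\ref{prop:lowNP}).}
It suffices to obtain each term of $\Psi_T$ separately. Fix a smooth bump $\psi:\R^d\to[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. For $1/h$ an integer, tile $[0,1]^d$ by cubes of side $h$ with lowest corners $c_j$, and set
\[
m_\theta(x)=\frac\varepsilon2\sum_j\theta_j\,\psi\bigl((x-c_j)/h\bigr).
\]
Derivatives of order $k$ are $O(\varepsilon h^{-k})$, so $\|m_\theta\|_{C^{s'}}\le C_{s',d}\,\varepsilon h^{-s'}$ for every $s'>0$. Draw contexts uniformly. A round tests $\theta_j$ if its context lies in $c_j+h[\frac14,\frac34]^d$. Then (1) holds with $\varepsilon_t=\varepsilon$. Once (2) and (3) are checked, Lemma~\ref{lem:assouad} gives regret at least $2^{-d-6}L\varepsilon^2T$. Below, $c_0>0$ is a small constant.

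\emph{First term.} Use the Gaussian family, which satisfies Assumption~\ref{ass:gamma} for every $\gamma$. Take $1/h=\lceil T^{1/(2\beta+d)}\rceil$ and $\varepsilon=c_0h^\beta$. Then $\|m_\theta\|_{C^\beta}\le B$ and $L\varepsilon\le1$. One flip gives total divergence at most $2\pi L^2\varepsilon^2Th^d\le2\pi L^2c_0^2\le\frac12$. Finally $T\varepsilon^2\asymp T^{1-2/(2+d/\beta)}$.

\emph{Second term, $s<\infty$.} Take $1/h=\lceil T^{1/(qs+d)}\rceil$, $\varepsilon=c_0h^s$ and $w=(6\varepsilon/\sigma)^q$. Let the valuations at $x$ have law $\nu_{m_\theta(x)}$. We have $\|m_\theta\|_{C^s}\le Cc_0$ and $s\ge\beta$, so Assumption~\ref{ass:m} holds by (H1). By~\eqref{eq:cf}, $\chi_\omega=G_\omega\circ m_\theta$, and $m_\theta(0)=0$. Hence (H2) gives $\|\chi_\omega-\chi_\omega(0)\|_{C^s}\le Cc_0$, uniformly in $|\omega|\le1$ and $T$. Since $s\ge\gamma$, Assumption~\ref{ass:gamma} holds too. By~\eqref{eq:tv}, one flip gives total variation at most $\frac12Th^dw\le\frac12(6c_0/\sigma)^q\le\frac12$. Finally $T\varepsilon^2\asymp T^{1-2/(q+d/s)}$.

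\emph{Second term, $s=\infty$.} Use instead the two constant functions $m\equiv\pm\varepsilon/2$, with valuation laws $\nu_{\pm\varepsilon/2}$ and $w=1/T$. Each instance has context-independent noise. Every round tests the sign, and~\eqref{eq:tv} gives (3). The regret is at least $L\varepsilon^2T/64=L\sigma^2T^{1-\alpha}/2304$. \qed

\step{Step 4 (Proof of Proposition~\ref{prop:lowP}).}
\emph{Part (i).} The contexts expose the binary digits of each coordinate of $\phi$ one at a time. At each stage, all digits that have not yet had their turn are hidden in the tails. Let $\rho=T/d$ and
\[
M=\Bigl\lceil\frac{\log_2\rho}{4q}\Bigr\rceil,\qquad n=\lfloor\rho/M\rfloor,\qquad w=\frac1{2n},\qquad\phi_i=\frac\varepsilon2\sum_{l=1}^M2^{M-l}\theta_{i,l}\quad(i\le d).
\]
For large $T_0$ we have $n\ge\rho/(2M)$, so $M/(2\rho)\le w\le M/\rho$, and $w\le\frac12$, $L\varepsilon\le\frac14$. Since $\rho\ge d^q$, we have $\sqrt d\le\rho^{1/(2q)}$. Therefore, again for large $T_0$,
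\[
\|\phi\|\le\sqrt d\,2^{M-1}\varepsilon\le\sigma M^{1/q}\rho^{-1/(4q)}\le1\le B .
\]

Run $dM$ phases $(i,l)$ in lexicographic order, each of length $n$. Any leftover rounds use context $0$ and Gaussian noise. In phase $(i,l)$ the context is $2^{l-M}e_i$, and the market value is $c_{i,l}+\mu_{i,l}$, where
\[
c_{i,l}=\frac\varepsilon2\sum_{l'<l}2^{l-l'}\theta_{i,l'},\qquad\mu_{i,l}=\frac\varepsilon2\sum_{l'\ge l}2^{l-l'}\theta_{i,l'}\in[-\varepsilon,\varepsilon].
\]
The valuations have law $\nu_{\mu_{i,l}}$ shifted by $c_{i,l}$. Every round of this phase tests $\theta_{i,l}$, whose flip changes the market value by $\varepsilon$.

Up to the end of phase $(i,l)$, this flip affects only the phases $(i,l'')$ with $l''\le l$. There it leaves $c_{i,l''}$ unchanged and moves $\mu_{i,l''}$ by $2^{l''-l}\varepsilon$. By~\eqref{eq:tv} the total variation is at most $\frac{nw}2\sum_{l''\le l}2^{l''-l}\le nw=\frac12$. At least $T/2$ rounds are tests, so
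\[
\max_\theta R_T\ge\frac{L\varepsilon^2T}{128}\ge cL\sigma^2(dM)^\alpha T^{1-\alpha}.
\]
Since $dM\ge c_p\kappa$, part (i) follows.

\emph{Part (ii).} Draw $x_t$ uniformly from $\{e_1,\dots,e_d\}$. Take $w=d/T$, $\phi=\frac\varepsilon2\theta$, and valuation law $\nu_{\phi_i}$ at $e_i$. For large $T_0$ we have $w\le\frac12$, $L\varepsilon\le\frac14$ and $\|\phi\|\le1$. Context $e_i$ tests $\theta_i$. One flip gives total variation at most $(T/d)(w/2)=\frac12$. The regret is at least $L\varepsilon^2T/64=L\sigma^2d^\alpha T^{1-\alpha}/2304$.

\emph{Part (iii).} The one-dimensional case of (ii), with $x_t\equiv e_1$, has context-independent noise and gives the first term. For the second, use the Gaussian family, uniform contexts on $\{e_1,\dots,e_d\}$, and $\phi_i=d^{-1/2}\sum_{l=1}^M2^{-l}\theta_{i,l}$. Then $\|\phi\|\le1$. For $t\ge d^2$, let $l(t)$ be the least $l\ge1$ with
\[
\frac{4^{1-l}}d\le\frac{d}{4\pi L^2t}.
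\]
Put $\varepsilon_t=2^{1-l(t)}/\sqrt d$ and $M=l(T)$. Then $L\varepsilon_t\le1$. The inequality fails at $l=1$, so minimality gives $\varepsilon_t^2\ge d/(16\pi L^2t)$. In round $t\ge d^2$, context $e_i$ tests $\theta_{i,l(t)}$. The divergence accumulated before that round is at most $(t/d)\,2\pi L^2\varepsilon_t^2\le\frac12$. Lemma~\ref{lem:assouad} gives regret at least $c(d/L)\log(T/d^2)$. This is at least $c'\kappa/L$ because $T\ge T_0d^3$. \qed

\section{Parameter-Free Adaptivity}\label{sec:adapt}

Feeding $N$ candidate prices to $\Win$ as features combines them at an additive cost of order $(N\log T)^\alpha T^{1-\alpha}$. For polylogarithmic $N$, this is negligible in the nonparametric model when $s<\infty$. It is too large in the parametric model, and it can be too large when $\gamma=\infty$. We therefore first build a selector whose cost is $O(T^{1-\alpha})$.

\subsection{Choosing between two price sequences}

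\noindent\textbf{Algorithm (duel).}
The inputs are predictable sequences $a^0,a^1$ with values in $[-T,T]$. Time is divided into consecutive blocks $j=0,1,\dots$. In block $j$ put $D_t=[a_t^1-a_t^0]_{2^{j/2}}$. The block is \emph{completed} at the first round where its sum of $D_t^2$ reaches $2^j$. A completed block votes for input $1$ if
\[
Z_j:=\sum_{t\in\text{block }j}D_t\Bigl(V_t-\frac{a_t^0+a_t^1}2\Bigr)>0,
\]
and otherwise for input $0$. The \emph{leader} of block $j\ge5$ is the majority vote of blocks $j-5,\dots,j-1$. For $j<5$ the leader is input $0$. A round of block $j$ is \emph{wide} if $|a_t^1-a_t^0|>2^{j/2}$. In a wide round the output $P_t$ is the input of smaller absolute value. In every other round it is the leader's value.

\begin{lemma}\label{lem:duel}
Let $\Lambda=B^2\log(2T)+\sigma^2T^{1-\alpha}$. For an absolute constant $C$ and each $i\in\{0,1\}$,
\[
\nT{P-m}^2\le C\bigl(\nT{a^i-m}^2+\Lambda\bigr).
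\]
\end{lemma}

\begin{proof}
Let $A=\sum_t(a_t^i-m_t)^2$ and $v=\sigma^2T^{1-\alpha}$. Let $\Gamma_j$ and $M_j$ be the sums of $D_t^2$ and of $D_t\xi_t$ over block $j$. Always $\Gamma_j\le2^{j+1}$. A completed block has $2^j\le\Gamma_j\le4T^3$, so at most $3\log_2(2T)$ blocks are completed.

\emph{Loss decomposition.} A wide round completes its block, and in such a round $|P_t-m_t|\le|a_t^i|+B\le|a_t^i-m_t|+2B$. In any other round $|P_t-a_t^i|$ is $0$ if the leader is $i$, and $|D_t|$ if not. Hence
\begin{equation}\label{eq:duel}
\sum_t(P_t-m_t)^2\le2A+24B^2\log_2(2T)+\sum_j2^{j+2}\,\ind\{\text{block $j$ starts with leader }1-i\}.
\end{equation}

\emph{Correct votes.} Let $N_j$ be the event that block $j$ is completed and $|M_j|>2^j/4$. Suppose that block $j$ is completed, $N_j$ fails, and $2^j>16A$. If $i=0$, then by Cauchy--Schwarz and $D_t(a_t^1-a_t^0)\ge D_t^2$,
\[
Z_j=M_j+\sum D_t(m_t-a_t^0)-\tfrac12\sum D_t(a_t^1-a_t^0)\le\tfrac14\Gamma_j+\sqrt{\Gamma_jA}-\tfrac12\Gamma_j<0 .
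\]
If $i=1$, expanding around $a^1$ gives $Z_j>0$ in the same way. In both cases the block votes for $i$. So a block $j$ can have leader $1-i$ only if $j<5$, or $2^j\le512A$, or three of the events $N_{j-5},\dots,N_{j-1}$ occur. The first two cases contribute at most $C(1+A)$ to the last sum in~\eqref{eq:duel}.

\emph{Three noisy blocks.} Let $G$ be an intersection, possibly empty of conditions, of events $N_{j'}$ with $j'<j$. The sequence $\ind_G\ind\{t\in\text{block }j\}D_t$ is predictable. The von Bahr--Esseen inequality~\cite{vbe} states that $\E|\sum_tX_t|^p\le2\sum_t\E|X_t|^p$ for martingale differences $X_t$ and $p\in[1,2]$. By H\"older's inequality, the sum of $|D_t|^p$ over block $j$ is at most $T^{1-p/2}\Gamma_j^{p/2}$. Therefore
\[
\E|\ind_GM_j|^p\le2\sigma^pT^{1-p/2}2^{(j+1)p/2}\Pr(G).
\]
Markov's inequality gives $\Pr(G\cap N_j)\le64(v2^{-j})^{p/2}\Pr(G)$. Apply this three times and take a union bound over the ten triples. Since $p\ge1$, three of $N_{j-5},\dots,N_{j-1}$ occur with probability at most $C\min(1,v2^{-j})^{3/2}$. Finally,
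\[
\sum_{j\ge0}2^j\min(1,v2^{-j})^{3/2}\le Cv .
\]
Take expectations in~\eqref{eq:duel} and use $B\ge1$.
\end{proof}

Define the \emph{chain} of a list $a^1,\dots,a^N$ as follows. First project every sequence onto $[-T,T]$. The chain of one sequence is that sequence. The chain of a longer list is the duel between $a^1$ and the chain of $a^2,\dots,a^N$. If $T\ge B$, projection does not increase any error. Induction on Lemma~\ref{lem:duel} then gives an absolute constant $C_0$ such that the chain $P$ satisfies
\begin{equation}\label{eq:chain}
\nT{P-m}^2\le C_0^{\,i}\bigl(\nT{a^i-m}^2+\Lambda\bigr)\qquad\text{for every }i\le N .
\end{equation}
The factor depends on the position of a candidate and not on the length of the list. We order the candidates so that the relevant position does not depend on $d$ or $T$.

Let $\ell=\lceil\log_2T\rceil$ and $\mathcal S=\{2,4,\dots,2^\ell\}$. Let $S_*=2^{i_*}$ be the least power of two that is at least $8(B+\sigma)$. If $T\ge8(B+\sigma)$, then $S_*\in\mathcal S$.

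\subsection{The parametric case}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(a)]
Post the chain of the following list: $\Win(x,\kappa)$ and $\Win(x,d)$, both run on $V_t$, and then the constant corrections of $\Sine((x,1),S)$ for $S\in\mathcal S$ in increasing order. This uses $O(\log T)$ ridge forecasters of dimension at most $d+1$.

If $T<B$, then $R_T\le2\sigma T\le\sigma^2+B^2$, which implies all three bounds. Otherwise apply~\eqref{eq:chain} and Step~5 of Section~\ref{sec:par}. Each of the three bounds dominates a constant multiple of $L\Lambda$. Positions $1$ and $2$ give (i) and (ii). If $T\ge8(B+\sigma)$, position $i_*+2$ gives (iii), with the extra factor $C_0^{i_*+2}\le C(B+\sigma)^C$. If $T<8(B+\sigma)$, then (iii) follows from $R_T\le2\sigma T$.
\end{proof}

\subsection{The nonparametric case}

Here the first-stage candidates are combined by another sine forecaster. Adapting to $\beta$ then costs a power of $\log T$ that is \emph{added} to the error, rather than multiplied by $T^{1-\alpha}$.

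\step{Algorithm.}
Let $\mathcal G=\{(r,J):0\le r\le\ell,\ J\ge0,\ 2^{Jd}\le T\}$.
\begin{enumerate}
\item For each $S\in\mathcal S$, run $\Sine(z^{r,J},S)$ for all $(r,J)\in\mathcal G$. Collect the outputs in a feature vector $z_t^S$, and let $U^S$ be the output of $\Sine(z^S,S)$.
\item Form the following candidates for all $(r,J)\in\mathcal G$: the output of $\Win(z^{r,J},K_{r,J})$ run on $V_t$, and the correction of each $U^S$ by $\Win(z^{r,J},K_{r,J})$. There are $N=O(\log^3T)$ of them. Project them onto $[-T,T]$ and collect them in a feature vector $z_t^\star$. Let $a^\star$ be the output of $\Win(z^\star,K_\star)$ run on $V_t$, where $K_\star=\lceil N\log(1+T^3)\rceil$.
\item Post the chain of $a^\star$ followed by the constant corrections of $U^S$, for $S\in\mathcal S$ in increasing order.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(b)]
There are $O(\log^3T)$ forecasters, each of dimension $O(T(\ell+1)^d)$, which gives the running time. Since $R_T\le2\sigma T$, we may assume that $T$ exceeds a constant depending on the class parameters. Then $T\ge B$ and $S_*\in\mathcal S$. Also $\mathcal G$ contains the pair $(r_1,J_1)$ of Section~\ref{sec:np}, and contains $(r_2,J_2)$ when $s<\infty$.

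\emph{First stage.} Let $\gamma>\beta$, and define $u$ with $S=S_*$. One coordinate of $z^{S_*}$ satisfies~\eqref{eq:gauss}. Taking $\vartheta$ to be the corresponding unit vector gives $\Ap_{z^{S_*}}(u)^2\le CT^{1-2/(2+d/\beta)}$. By~\eqref{eq:amgm}, $z^{S_*}$ has a budget of order $\log^3T$. Lemma~\ref{lem:sine} shows that $U^{S_*}$ also satisfies~\eqref{eq:gauss}, with a larger constant.

\emph{Case $\gamma=\infty$.} By~\eqref{eq:const}, the constant correction of $U^{S_*}$ has squared error $O(\Psi_T)$. Apply~\eqref{eq:chain} at position $i_*+1$, noting that $\Lambda=O(\Psi_T)$.

\emph{Case $\gamma<\infty$.} Some coordinate of $z^\star$ has squared error $O(\Psi_T)$. For $\gamma\le\beta$ this is Step~1 of Section~\ref{sec:np}. For $\gamma>\beta$ it is Step~4 of that section, applied to $U^{S_*}$. Hence $\Ap_{z^\star}(m)^2=O(\Psi_T)$. By~\eqref{eq:amgm}, $K_\star=O(\log^4T)$ is a budget for $z^\star$. Lemma~\ref{lem:win}(a) gives
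\[
\nT{a^\star-m}^2=O\bigl(\Psi_T+T^{1-\alpha}\log^4T\bigr)=O(\Psi_T),
\]
because $2/(q+d/s)<\alpha$ for finite $s$. Apply~\eqref{eq:chain} at position $1$. In both cases Lemma~\ref{lem:self} finishes the proof.
\end{proof}

\section{Discussion}

\noindent\textbf{Established:} the minimax regret up to constants for every pair of smoothness levels $(\beta,\gamma)$, three sharp rates in the linear model, and parameter-free algorithms that attain them. In the numbering of~\cite{zhao}: the logarithmic overhead can be removed (Q1); the dimension dependence for i.i.d.\ rounds is $d^{2(p-1)/p}$ (Q4); and context-independent noise strictly lowers the nonparametric exponent while leaving the parametric exponent of $T$ unchanged (Q5).
\textbf{Limitations:} the bounds hold in expectation and use the horizon. The constants $C_p$ diverge as $p$ approaches $1$ or $2$. The parametric lower bounds need $T$ polynomially large in $d$.

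\step{Open questions.}
\textbf{(O1)} What is the sharp dependence on $L$ for context-independent noise? A tall density makes mispricing expensive, but it also makes shifts easy to detect.
\textbf{(O2)} Do the same rates hold with high probability?
\textbf{(O3)} What is the minimax regret when the broker sees only whether each trader accepts the price? Full-feedback lower bounds apply to that problem, so its parametric rate must exceed $\sqrt T$ polynomially when $p<4/3$.

\appendix

\section{Proofs of Lemmas~\ref{lem:self} and~\ref{lem:ridge}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Since the noises have densities, almost surely
\[
g(m_t+\delta,V_t,W_t)=(\xi_t-\zeta_t)\bigl(\ind\{\xi_t>\delta\}-\ind\{\zeta_t>\delta\}\bigr).
\]
The two cross terms have zero conditional mean, by independence and centering. The conditional expected gain is therefore $\int_\delta^\infty y\,(f_{\xi,t}+f_{\zeta,t})(y)\,dy$. Subtracting this from its value at $\delta=0$ gives~\eqref{eq:self}. The integral in~\eqref{eq:self} is nonnegative for either sign of $\delta$. It is at most $L\delta^2$ by the density bound, and at most $\E_t|\xi_t|+\E_t|\zeta_t|\le2\sigma$.
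\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
The matrix determinant lemma gives $1-h_t=\det A_{t-1}/\det A_t$. Hence $h_t\le\log(\det A_t/\det A_{t-1})$, and the first claim follows by summing.

Let $g_t=\sum_{i\le t}y_iz_i$ and $\Phi_t=g_t^\top A_t^{-1}g_t=\max_\vartheta(2\vartheta^\top g_t-\vartheta^\top A_t\vartheta)$. Expanding $g_t=g_{t-1}+y_tz_t$ gives
\[
\Phi_t=g_{t-1}^\top A_t^{-1}g_{t-1}+2y_t\hat y_t+h_ty_t^2 .
\]
With $\vartheta_t=A_t^{-1}g_{t-1}$, the first term equals $2\vartheta_t^\top g_{t-1}-\vartheta_t^\top A_{t-1}\vartheta_t-\hat y_t^2$, which is at most $\Phi_{t-1}-\hat y_t^2$. Sum over $t$ and use $\Phi_T\ge2\vartheta^\top g_T-\vartheta^\top A_T\vartheta$. For every fixed $\vartheta$ this gives
\[
\sum_t\bigl[(\hat y_t-y_t)^2-(\vartheta^\top z_t-y_t)^2\bigr]\le\|\vartheta\|^2+\sum_th_ty_t^2 .
\]
Each summand on the left is affine in $y_t$ with predictable coefficients. It is integrable because the features are bounded and the labels are square integrable. So in expectation $y_t$ may be replaced there by $\bar y_t$. Taking square roots,
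\[
\nT{\hat y-\bar y}\le\nT{\vartheta^\top z-\bar y}+\|\vartheta\|+\Bigl(\E\sum_th_ty_t^2\Bigr)^{1/2}.
\]
Use the triangle inequality on both sides to replace $\bar y$ by $u$, and take the infimum over $\vartheta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:feat}}\label{app:feat}

For $j=0,\dots,J$, partition $[0,1]^d$ into $2^{jd}$ dyadic cubes $I$ of side $2^{-j}$, with lowest corners $c_I$. Let $D\le(r+1)^d$ be the number of multi-indices $\mathbf n$ with $|\mathbf n|\le r$. The coordinates of $z^{r,J}(x)$ are
\[
\eta_j\,\ind\{x\in I\}\,\bigl(2^j(x-c_I)\bigr)^{\mathbf n},\qquad\text{where }\ \eta_j^2=\frac{2^{jd}\,4^{(r+2)(J-j)}}T,
\]
for all $j$, $I$ and $|\mathbf n|\le r$. There are at most $2D\,2^{Jd}$ of them.

\step{Step 1: The budget.}
By Hadamard's inequality, $\log\det A_T$ is at most the sum of the logarithms of the diagonal entries of $A_T$. Level $j$ has $D2^{jd}$ coordinates. In each round at most $D$ of them are nonzero, and each is at most $\eta_j$ in absolute value. The average diagonal entry at level $j$ is thus at most $1+T\eta_j^22^{-jd}$. By concavity of the logarithm,
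\[
\log\det A_T\le\sum_{j=0}^JD2^{jd}\log\bigl(1+4^{(r+2)(J-j)}\bigr)\le D2^{Jd}\sum_{l\ge0}2^{-ld}\log\bigl(1+4^{(r+2)l}\bigr).
\]
The last series converges. Defining $K_{r,J}$ as the ceiling of the middle expression proves (a).

\step{Step 2: Approximation.}
By homogeneity assume $\|f\|_{C^s}\le1$. On each cube $I$ of level $j$, let $f_j$ be the Taylor polynomial of $f$ of degree $r$ at $c_I$. Put $f_{-1}=0$. Taylor's theorem gives $\|f-f_j\|_\infty\le C2^{-js}$.

On each cube of level $j$, the difference $f_j-f_{j-1}$ is a polynomial of degree at most $r$, bounded by $C2^{-js}$. All norms on polynomials of degree at most $r$ on the unit cube are equivalent. So its coefficients in the monomials $(2^j(x-c_I))^{\mathbf n}$ are also at most $C2^{-js}$. Summing the differences, we obtain $f_J=\vartheta^\top z^{r,J}$ with
\[
\|\vartheta\|^2\le C\sum_{j=0}^J\frac{2^{jd}4^{-js}}{\eta_j^2}=C\,T4^{-Js}\sum_{j=0}^J4^{-(r+2-s)(J-j)}\le C'\,T4^{-Js},
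\]
because $r+2-s\ge1$. Finally $\nT{f_J-f}^2\le T\|f_J-f\|_\infty^2\le C\,T4^{-Js}$. This proves (b). \qed

\end{document}
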